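\documentclass[aps,preprint]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Vanishing numbers of real replicas: A route from thermodynamic
homogeneity to the Parisi hierarchy in generic spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A constraint on the overlaps and energies of real replicas is
thermodynamically homogeneous if it costs no extensive free energy. We
classify such constraints for arbitrary spin systems whose Hamiltonian
contains a generic mixture of Gaussian $p$-spin interactions. The
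constraints that can occur are exactly the forests of Parisi trees. The
proof uses no ansatz, convexity or formula for the free energy. For generic
Ising and spherical mixed $p$-spin models, with odd interactions and any
uniform field, there is a single tree, so that violations of ultrametricity
are exponentially improbable. In zero-field spherical models containing all
interactions of large degree, every triple of near-ground states is nearly
ultrametric with overwhelming probability.
\end{abstract}

\maketitle

\section{Introduction}

The free energy of $n$ noninteracting copies of a system is $n$ times that
of one copy. This form of Euler's homogeneity condition acquires content
when the copies, called real replicas, are made to keep prescribed mutual
overlaps. If the free energy stays additive to leading order in the volume
$N$, we call the constraint homogeneous. Any other constraint is met in
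equilibrium with a probability exponentially small in $N$. Jani\v s and
Zdeborov\'a \cite{JZ} proposed homogeneity as the origin of replica-symmetry
breaking. They allowed any positive number $\nu$ of real replicas, made a
replica-symmetric ansatz at each successive replication, and arrived at
Parisi's scheme. Their argument leaves open whether homogeneity forces the
hierarchy when no ansatz is made.

For three replicas this is the problem of strong ultrametricity: does a
non-ultrametric triple cost an extensive free energy? Franz, Parisi and
Virasoro \cite{FPV} found such a cost by the replica method near the
critical temperature. Talagrand \cite{Tal07} proposed to prove
ultrametricity and chaos in this way from bounds on constrained free
energies. His bounds are sharp \cite{Pan18}, and for product spin spaces
constrained free energies are now known without convexity \cite{BCHIM}. The
formulas are, however, variational problems over matrix-valued paths, from
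which the homogeneous constraints are hard to read off. Explicit results
exist for pure spherical models, where the $2$-spin model violates strong
ultrametricity \cite{PT}, and Subag \cite{Subag} studied homogeneous
constraints with equal overlaps. Panchenko's theorem \cite{Pan13}, and the
recent work of Aronow and Lopatto on even Ising models \cite{AL}, describe
the limiting law of the overlaps. They give violations a vanishing
probability, which is compatible with zero cost.

In this paper we determine the homogeneous constraints independently of the
model. The spin space and the interactions are arbitrary, except that the
Hamiltonian must contain a generic mixture of Gaussian $p$-spin terms, for
example terms of all large degrees, of any fixed strength. We prove that
homogeneous replicas form a forest of Parisi trees, and that every such
forest occurs (Theorem~\ref{thm:forest}). The replicas may have different
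temperatures and may belong to coexisting phases. We then show that generic
Ising and spherical models in a uniform field have only one tree, which is
strong ultrametricity (Theorem~\ref{thm:models}). Finally we treat
near-ground states when all large degrees are present and the ground-state
energy is differentiable in the couplings (Theorem~\ref{thm:ground}). Pure
models, the Sherrington--Kirkpatrick model among them, are not generic and
are not covered.

The proof rests on the freedom in the number $\nu$. We attach to each
replica a vanishing number of copies of the next one, as in the construction
of the Franz--Parisi potential \cite{FP}. A homogeneous constraint is still
enforced, but later replicas no longer act back on earlier ones. Gaussian
integration by parts then gives an identity of the Ghirlanda--Guerra type
\cite{GG} that holds on events of subexponential probability, and it shows
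that any replica can be duplicated. The passage from duplication to
ultrametricity through barycenters is due to Panchenko \cite{Pan13}.

\section{Real replicas in vanishing numbers}

Configurations are unit vectors $\sigma\in\R^{d}$, where the dimension
$d=d_N$ is arbitrary. The overlap of two configurations is their scalar
product. With independent standard Gaussian tensors $g_p$ we put
\begin{equation}\label{eq:H}
H(\sigma)=\sum_{p\ge1}c_pH_p(\sigma),\qquad
H_p(\sigma)=\sqrt N\,g_p\cdot\sigma^{\otimes p},\qquad
\xi(r)=\sum_{p\ge1}c_p^2r^p ,
\end{equation}
where $c_p\ge0$ and $\xi(2)<\infty$. Thus
$\E H(\sigma)H(\tau)=N\xi(\sigma\cdot\tau)$. Let $\I=\{p:c_p>0\}$. We assume
throughout that the mixture is \emph{generic}: the functions $1$ and $r^p$,
$p\in\I$, span a dense subspace of $C[-1,1]$. An even mixture containing all
large even degrees becomes generic when $\sigma$ is replaced by
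$\sigma\otimes\sigma$, that is, when overlaps are replaced by their squares.

A \emph{system} is an inverse temperature $\beta>0$ and a sequence of Borel
probability measures $P_N$ on the unit sphere. The measure $P_N$ specifies
the spins and contains the Boltzmann factor of any further interaction. We
consider replicas $a=1,\ldots,n$ of possibly different systems
$(\beta_a,P_{N,a})$ with the same $H$. Their Gibbs measures are
$G_a=e^{\beta_aH}P_{N,a}/Z_a$, and $\langle\cdot\rangle$ is the average over
$G_1\otimes\cdots\otimes G_n$.

The \emph{macrostate} $X_N$ of $(\sigma^1,\ldots,\sigma^n)$ consists of the
overlaps $Q_{ab}=\sigma^a\cdot\sigma^b$ and the energies
$e^a_p=H_p(\sigma^a)/N$, $p\in\I$. We enumerate these coordinates and use the
distance $D(x,y)=\max_j2^{-j}\min(1,|x_j-y_j|)$. A macrostate $x$ is
\emph{homogeneous} if
\begin{equation}\label{eq:hom}
\limsup_{N\to\infty}\frac1N\ln\E\langle\one\{X_N\in U\}\rangle=0
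\quad\text{for every neighborhood $U$ of $x$.}
\end{equation}
Homogeneous macrostates form a closed set, and they stay homogeneous when
replicas are reordered or deleted.

We need two elementary facts. First, Jensen's inequality bounds the means of
$Z_a^{-2}$ and of $(\int e^{\beta_aH\pm H_p}dP_{N,a})^2$ by $e^{CN}$. Hence
\begin{equation}\label{eq:tail}
\E\langle e^{|H_p(\sigma^a)|}\rangle\le2e^{CN},
\end{equation}
with $C$ independent of $p$. Outside an exponentially improbable event,
$X_N$ therefore lies in the compact set where all $|e^a_p|\le C+p$. A finite
covering shows that \emph{a closed set without homogeneous macrostates has
exponentially small probability}.

Second, let $W$ be the indicator of a set of overlap matrices with positive
measure, or let $W=e^{-\nu ND(X_N,x)}$ with $0<\nu\le1$. Then
$Y=\ln\langle W\rangle$ is nonpositive and $C\sqrt N$-Lipschitz in the
Gaussian variables. By Gaussian concentration, along any subsequence,
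\begin{equation}\label{eq:conc}
\E e^{Y}=e^{-o(N)}\iff\E Y=o(N)\iff Y/N\to0\ \text{in probability}.
\end{equation}
For an indicator, $\E Y$ is the constrained free energy minus the sum of the
unconstrained ones. Thus Eq.~\eqref{eq:hom} expresses additivity of the free
energy.

We now replicate the system repeatedly. Fix a macrostate $x$ and
$0<\nu<1$, and define, for $a=n,\ldots,1$,
\begin{equation}\label{eq:weights}
W_n=e^{-\nu ND(X_N,x)},\qquad
V_a=\int W_a\,G_a(d\sigma^a),\qquad W_{a-1}=V_a^{\,\nu}.
\end{equation}
Here $W_a$ depends on $\sigma^1,\ldots,\sigma^a$. For an integer $\nu$, the
factor $V_a^\nu$ would describe $\nu$ real replicas of the system $a$ tied to
the preceding ones. We draw $\sigma^1,\ldots,\sigma^n$ successively from the
kernels
\begin{equation}\label{eq:kernels}
K_a(d\sigma^a\,|\,\sigma^1,\ldots,\sigma^{a-1})
=\frac{W_a}{V_a}\,G_a(d\sigma^a).
\end{equation}
From each of these kernels we also draw a second, conditionally independent
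sample $\sigma^{a'}$. The limit $N\to\infty$ followed by $\nu\to0$ gives the
following statement.

\begin{proposition}\label{prop:twins}
Let $x$ be a homogeneous macrostate of $n$ replicas. There is a random,
almost surely homogeneous macrostate of $2n$ replicas
$1,\ldots,n,1',\ldots,n'$, with $a'$ from the same system as $a$, such that
\begin{itemize}
\item[(i)] the replicas $1,\ldots,n$ have the macrostate $x$, and
$1,\ldots,a-1,a'$ have the same macrostate as $1,\ldots,a$;
\item[(ii)] for all $a\le n$ and $p\in\I$,
\begin{equation}\label{eq:ibp}
e^a_p=c_p\sum_{b\le a}\beta_b\left(Q_{ab}^p-\E\,Q_{ab'}^p\right).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Pass to a subsequence along which Eq.~\eqref{eq:hom} holds as a limit for
every $U$, and fix $\nu$. By Eq.~\eqref{eq:conc},
$\ln\langle W_n\rangle=o(N)$ in probability. All weights lie in $[0,1]$, so
$V_a^\nu\ge V_a$ and $V_1\ge\langle W_n\rangle$. Moreover, for $\delta>0$,
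\[
K_a\{W_a\le e^{-\delta N}V_a\}\le e^{-\delta N}.
\]
We use this bound and $V_{a+1}=W_a^{1/\nu}$ alternately. It follows that all
$\ln V_a$ and $\ln W_a$, evaluated on the sample, are $o(N)$ in probability.
For $W_n$ this says that $X_N\to x$. Jointly with the disorder,
$(\sigma^1,\ldots,\sigma^{a-1},\sigma^{a'})$ has the same law as
$(\sigma^1,\ldots,\sigma^a)$. The macrostate of all $2n$ samples therefore
converges in law along a further subsequence, and the limit satisfies (i).

Let $U$ be an open set of positive limiting probability. With probability
tending to one all $V_a\ge e^{-\delta N}$. On this event the $2n$ samples have
density at most $e^{2n\delta N}$ with respect to the product Gibbs measure.
The mean Gibbs probability of $U$ is thus at least a constant times
$e^{-2n\delta N}$, for every $\delta$. Hence the support of the limit
consists of homogeneous macrostates.

To compute $\E H_p(\sigma^a)/N$, fix the configurations and integrate by
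parts in $g_p$. The result is the mean derivative at $t=0$ of the logarithm
of the density of $(\sigma^1,\ldots,\sigma^a)$, under the shift
$H_p\to H_p+t\psi$ with $\psi(\tau)=(\sigma^a\cdot\tau)^p$. Since
$|\psi|\le1$, we have
\[
|\partial_t\ln W_n|\le\nu,\qquad
|\partial_t\ln W_{b-1}|\le
\nu\left(2\beta_bc_p+\sup|\partial_t\ln W_b|\right).
\]
All these derivatives are $O(\nu)$, uniformly in $N$. The kernel $K_b$
consequently contributes
$\beta_bc_p[\psi(\sigma^b)-\int\psi\,dK_b]+O(\nu)$, and
\[
\frac1N\E H_p(\sigma^a)=c_p\sum_{b\le a}\beta_b\,
\E\left[(\sigma^a\cdot\sigma^b)^p-(\sigma^a\cdot\sigma^{b'})^p\right]+O(\nu).
\]
Each kernel has density at most $e^N$, so $H_p(\sigma^a)/N$ is uniformly
integrable by Eq.~\eqref{eq:tail}. The left side therefore tends to $e^a_p$.
Finally take a limit in law along a sequence $\nu\to0$. It preserves (i) and
homogeneity, and gives (ii).
\end{proof}

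\section{Hierarchy from homogeneity}

We call a macrostate a \emph{Parisi forest} if it has the following
description. Each replica has a probability measure $\mu_a$ on $[0,1]$, with
$q_a=\min\supp\mu_a$. The replicas are partitioned into classes, and each
class has a root, a vector in a Euclidean space. Writing $u_a$ for the root
of the class of $a$, we require:
\begin{itemize}
\item[(F1)] $e^a_p=\beta_ac_p\left(1-\int r^p\,d\mu_a\right)$ for $p\in\I$,
and $|u_a|^2=q_a$.
\item[(F2)] If $a$ and $b$ are in different classes, then
$Q_{ab}=u_a\cdot u_b$.
\item[(F3)] If $a,b,c$ are in the same class, then
\[
Q_{ab}\ge q_a,\qquad Q_{ab}\ge\min(Q_{ac},Q_{bc}),\qquad
\beta_a\mu_a=\beta_b\mu_b\ \text{ on }[0,Q_{ab}).
\]
\end{itemize}
By genericity the energies determine $\mu_a$, which plays the role of the
Parisi measure of the replica $a$. Different roots describe ordinary phase
coexistence, such as the directions of magnetization in a ferromagnet.

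\begin{theorem}\label{thm:forest}
Fix a generic mixture and $\beta_1,\ldots,\beta_n>0$. For any measures
$P_{N,a}$, every homogeneous macrostate is a Parisi forest. Conversely, every
Parisi forest is homogeneous for some choice of $d_N$ and $P_{N,a}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the measures.} Proposition~\ref{prop:twins}, applied to the
replica $a$ alone, gives a probability measure $\mu_a$ on $[-1,1]$ with the
moments required in (F1). It is unique by genericity. Set
$q_a=\min\supp\mu_a$. Signed measures of total mass zero are determined by
their moments of orders $p\in\I$, so Eq.~\eqref{eq:ibp} becomes
\begin{equation}\label{eq:main}
\beta_a\Law(Q_{aa'})=\beta_a\mu_a+
\sum_{b<a}\beta_b\left[\delta_{Q_{ab}}-\Law(Q_{ab'})\right].
\end{equation}

\emph{Step 2: twins.} A twin of a replica is a further replica of the same
system with the same energies and the same overlaps with all the others.
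Thus $n'$ is a twin of $n$ in the family $1,\ldots,n$. Put
\begin{equation}\label{eq:twin}
t=\max\left(q_n,\ \max_{b<n}Q_{nb}\right).
\end{equation}
For every $\epsilon>0$, Eq.~\eqref{eq:main} gives
$\Prob(Q_{nn'}>t+\epsilon)\le\mu_n((t+\epsilon,1])<1$. By closedness, we can
add a twin of $n$ at overlap at most $t$ and keep the macrostate homogeneous.
Any replica can be placed last, so any replica can be duplicated in this way.

We realize overlap matrices by unit vectors. If $k$ unit vectors have mutual
overlaps at most $t$, their barycenter $v$ satisfies
\begin{equation}\label{eq:bary}
|v|^2\le t+(1-t)/k .
\end{equation}
Starting from the replica $a$ alone, we obtain arbitrarily many copies with
mutual overlaps at most $q_a$. Hence $q_a\ge0$.

\emph{Step 3: triangles.} In a homogeneous triple,
\begin{equation}\label{eq:triangle}
Q_{12}\ge\max(q_1,q_2,Q_{13},Q_{23})\quad\Longrightarrow\quad Q_{13}=Q_{23}.
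\end{equation}
Indeed, all overlaps of distinct replicas are at most $t=Q_{12}$, and
duplicating a copy of $1$ or $2$ preserves this property. Produce $k$ copies
of each, with barycenters $v_1$ and $v_2$. Then $v_1\cdot v_2=t$, so
$|v_1-v_2|^2\le2/k$ by Eq.~\eqref{eq:bary}. Since
$Q_{13}-Q_{23}=(v_1-v_2)\cdot\sigma^3$, the claim follows as $k\to\infty$. We
will use it in this form:
\begin{itemize}
\item[(T)] If the largest overlap in a homogeneous triple is at least
$\max(q_1,q_2,q_3)$, then the smallest overlap is attained twice.
\end{itemize}

\emph{Step 4: classes.} Write $a\sim b$ if $Q_{ab}\ge\max(q_a,q_b)$. Suppose
$1\sim2$, put $r=Q_{12}$, and apply Proposition~\ref{prop:twins} to this pair.
By (T), the overlaps $Q_{11'}$ and $Q_{21'}$ are equal whenever one of them is
less than $r$. Since $Q_{11'}$ has law $\mu_1$, Eq.~\eqref{eq:main} with $a=2$
yields
\[
0\le\beta_2\Law(Q_{22'})=\beta_2\mu_2-\beta_1\mu_1\quad\text{on }[-1,r).
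\]
Exchanging the replicas, we get $\beta_1\mu_1=\beta_2\mu_2$ on $[0,r)$. As
$r\ge\max(q_1,q_2)$, this forces $q_1=q_2$. Now (T) shows that $\sim$ is an
equivalence relation and that its classes satisfy (F3).

\emph{Step 5: other classes do not hinder duplication.} We show that
Eq.~\eqref{eq:twin} can be improved to
\begin{equation}\label{eq:twin2}
t=\max\left(q_n,\ \max_{b<n,\ b\sim n}Q_{nb}\right).
\end{equation}
Order the first $n-1$ replicas so that $q_1\ge\cdots\ge q_{n-1}$, and apply
Proposition~\ref{prop:twins}. Suppose that $b'\sim b$ almost surely,
$a\not\sim b$ and $q_a\le q_b$. Then $Q_{ab}<q_b\le Q_{bb'}$, so (T) gives
$Q_{ab'}=Q_{ab}$. The term $b$ in Eq.~\eqref{eq:main} then vanishes.

It follows by induction that $a'\sim a$ almost surely for every $a<n$.
Indeed, only the terms with $b\sim a$ remain in Eq.~\eqref{eq:main}. They have
$Q_{ab}\ge q_a$, so $\Law(Q_{aa'})$ gives no mass to $[-1,q_a)$.

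Now take $a=n$ and $b\not\sim n$. If $q_b\ge q_n$, the term $b$ vanishes. If
$q_b<q_n$, then $Q_{nb}<q_n$. Hence $\Law(Q_{nn'})\le\mu_n$ on $(t,1]$ for the
$t$ of Eq.~\eqref{eq:twin2}, and we conclude as in Step 2.

\emph{Step 6: roots.} Let $1\sim2$ and $3\not\sim1$. No copy of $1$ or $2$ is
in the class of $3$. By Eq.~\eqref{eq:twin2}, we can produce $k$ copies of $1$
and $k$ copies of $2$ with all mutual overlaps at most $Q_{12}$. As in Step 3,
$Q_{13}=Q_{23}$. The overlap between replicas of different classes thus
depends only on the two classes.

Keep one replica $a$ from each class. By Eq.~\eqref{eq:twin2}, we can produce
$k$ copies of each with mutual overlaps at most $q_a$. The Gram matrix of the
barycenters has off-diagonal entries $Q_{ab}$ and diagonal entries at most
$q_a+1/k$. Raising the diagonal preserves positive semidefiniteness. Letting
$k\to\infty$, we see that the matrix with diagonal entries $q_a$ and
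off-diagonal entries $Q_{ab}$ is a Gram matrix. It supplies the roots in (F1)
and (F2).

\emph{The converse.} Given a forest, choose a finite subset of $[0,1]$
containing $1$, all $q_a$, and all overlaps within classes. For the replica
$a$, let $q_a=s_0<\cdots<s_k=1$ be its points in $[q_a,1]$, and put
\[
\zeta_j=\beta_a\mu_a([0,s_j)),\qquad\Delta_j=\xi(s_j)-\xi(s_{j-1}).
\]
Build a tree in which a vertex at level $s_{j-1}$ has
$\lceil\exp(N\zeta_j^2\Delta_j/2)\rceil$ children. Replicas $a,b$ of one class
use the same vertices up to the level $Q_{ab}$ and different ones beyond it.
This is consistent by (F3). Different classes share no vertices. Attach to
the vertices orthonormal vectors $f_v$, orthogonal to all roots. Let
$P_{N,a}$ be uniform on the points $u_a+\sum_j\sqrt{s_j-s_{j-1}}\,f_{v_j}$,
where $(v_1,\ldots,v_k)$ runs over the paths of the tree of $a$.

Up to the term $H(u_a)=O(\sqrt N)$, this is a generalized random energy model
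with independent increments of variance $N\Delta_j$. Its levels freeze at the
inverse temperatures $\zeta_1\le\cdots\le\zeta_k\le\beta_a$. The logarithm of
the sum of $e^{\beta_aH}$ over all paths is therefore
$\beta_aN\sum_j\zeta_j\Delta_j+o(N)$ \cite{GREM}. The path that takes the
largest increment at every step has increments $N\zeta_j\Delta_j+o(N)$, and so
has Gibbs weight $e^{-o(N)}$. These paths, one for each replica, have overlap
matrix $Q$. Gaussian regression of the increments of $H_p$ on those of $H$
shows that their energies tend to $c_p\sum_j\zeta_j(s_j^p-s_{j-1}^p)$. This
approaches the value in (F1) as the subset is refined. A sufficiently slow
refinement with $N$ completes the construction.
\end{proof}

A closed set containing no Parisi forest thus has probability at most
$e^{-\delta N}$ for $N\ge N_0$. Choosing nearly worst measures for each $N$
shows that $\delta$ and $N_0$ do not depend on them. The measures may
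therefore be random, if independent of $H$. They may be, for instance, the
Gibbs measures of a diluted, multi-species or short-range spin glass.

Away from first-order transitions all replicas of one system have the same
$\mu_a$. We express this by the condition
\begin{itemize}
\item[(D)] For each $p\in\I$, the free energy $N^{-1}\E\ln Z$ converges when
$c_p$ varies near its given value, and the limit $F$ is differentiable at
that value.
\end{itemize}
Put $e_p=\beta^{-1}\partial F/\partial c_p$. Markov's inequality gives
\[
\langle\one\{\pm(H_p/N-e_p)\ge\epsilon\}\rangle\le
e^{-\beta tN(\epsilon\pm e_p)}\,Z(c_p\pm t)/Z(c_p).
\]
For small $t>0$, (D) and Gaussian concentration show that such deviations are
exponentially improbable. Since
$\E\langle H_p\rangle/N=\beta c_p(1-\E\langle Q_{12}^p\rangle)$, the law of
$Q_{12}$ converges to a measure $\mu$, and $\mu_a=\mu$ in every homogeneous
macrostate. We write $q=\min\supp\mu$. Theorem~\ref{thm:forest} and
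Eq.~\eqref{eq:triangle} now give the following bounds.

\begin{corollary}\label{cor}
Let the mixture be generic and let the systems satisfy {\rm(D)}. For every
$\epsilon>0$ the following events have exponentially small probability under
$\E\langle\cdot\rangle$.
\begin{itemize}
\item[(a)] For one system: $Q_{12}\ge\max(q,Q_{13},Q_{23})$ and
$|Q_{13}-Q_{23}|\ge\epsilon$.
\item[(b)] For one system with no homogeneous pair at overlap below $q$,
which is automatic if $q=0$:
\begin{equation}\label{eq:strong}
Q_{12}\le q-\epsilon\quad\text{or}\quad
Q_{12}\le\min(Q_{13},Q_{23})-\epsilon .
\end{equation}
\item[(c)] For two systems: $|Q_{12}|\ge\max(\sqrt{q_1q_2},r_*)+\epsilon$,
where $r_*$ is the largest $r\le1$ such that $\beta_1\mu_1=\beta_2\mu_2$ on
$[0,r)$.
\end{itemize}
\end{corollary}

Part (c) is an exponential, model-independent form of Panchenko's criterion
for chaos in temperature in generic even Ising models \cite{Pan16}. Part (b)
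reduces strong ultrametricity to the uniqueness of the root.

\section{Global hierarchy in the Ising and spherical models}

We take $d=N$ and absorb the temperature into the couplings, so that
$\beta=1$. Let $P_N$ be the uniform measure on $\{\pm N^{-1/2}\}^N$ or on the
unit sphere, tilted by $\exp(Nh\,\mathbf e\cdot\sigma)$, where
$\mathbf e=N^{-1/2}(1,\ldots,1)$.

\begin{theorem}\label{thm:models}
In the Ising and spherical models with any generic mixture having $c_1=0$,
and any $h\in\R$, the event \eqref{eq:strong} has exponentially small
probability for every $\epsilon>0$.
\end{theorem}

We recall what is needed from the solution of these models. Both satisfy (D),
and $\mu$ is the minimizer of the Parisi or the Crisanti--Sommers functional
\cite{PanBook,Sph}. If $q>0$, the optimality conditions at $q$ read
\begin{equation}\label{eq:stab}
\varphi(q)=q,\qquad\varphi'(q)\le1 ,
\end{equation}
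with the following function $\varphi$ on $[-q,q]$.

In the spherical model \cite{Sph},
\begin{equation}\label{eq:phis}
\varphi(r)=\chi^2\left(\xi'(r)+h^2\right),\qquad\chi=1-\int s\,d\mu(s)>0 ,
\end{equation}
and the free energy is differentiable in $h$, with derivative $M=h\chi$.

In the Ising model \cite{Opt}, let $\Phi$ solve
$\partial_s\Phi=-\frac12\xi''(s)[\partial_x^2\Phi+\mu([0,s])(\partial_x\Phi)^2]$
with $\Phi(1,x)=\ln\cosh x$. Then
\begin{equation}\label{eq:phii}
\varphi(r)=\E\,m(z_1)m(z_2),\qquad m(x)=\partial_x\Phi(q,h+x),
\end{equation}
where $z_1,z_2$ are centered Gaussian variables with variance $\xi'(q)$ and
covariance $\xi'(r)$. The inequality in Eq.~\eqref{eq:stab} corresponds to
the condition $\Lambda_0\ge0$ of Ref.~\cite{JZ}.

\begin{proof}[Proof of Theorem~\ref{thm:models}]
By Corollary~\ref{cor}, it suffices to exclude a homogeneous pair with overlap
$r<q$. Its replicas would be in different classes, so $q>0$ and $r\ge-q$.

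In both models $\varphi$ is a power series with nonnegative coefficients, and
it is not affine. In the Ising case this follows from the Hermite expansion
$\varphi(s)=\sum_k(\E m^{(k)}(z_1))^2\xi'(s)^k/k!$ and $m'>0$. Thus
$\varphi'(s)<\varphi'(q)\le1$ for $|s|<q$, and
\begin{equation}\label{eq:nofix}
\varphi(s)>s\qquad\text{for }-q\le s<q .
\end{equation}
We obtain a contradiction by showing that $\varphi(r)=r$.

Use the kernels \eqref{eq:kernels} with $n=2$ and
$W_2=\exp(-\nu N|\sigma\cdot\tau-r|)$. The energies need not be constrained,
because their deviations are exponentially improbable by (D). Let $\nu$ tend
to zero so slowly with $N$ that the limits in the proof of
Proposition~\ref{prop:twins} hold. Draw $\sigma^1,\sigma^2,\ldots$ from $K_1$
and $\tau^1,\tau^2,\ldots$ from $K_2(\cdot\,|\sigma^1)$, and pass to a limit in
law of their overlaps. As in that proof, every finite subfamily is
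homogeneous. The overlap $\sigma^1\cdot\sigma^l$, $l>1$, has law $\mu$, so all
$\sigma^l$ are in one class. By (F2) and Eq.~\eqref{eq:main}, in the limit,
\begin{equation}\label{eq:twotrees}
\sigma^l\cdot\tau^j=r\ \text{ for all }l,j,\qquad
\Law(\sigma^1\cdot\sigma^2)=\Law(\tau^1\cdot\tau^2)=\mu .
\end{equation}

\emph{Spherical spins.} If $h=0$, then $\varphi(0)=0$ already contradicts
Eq.~\eqref{eq:nofix}. Let $h\ne0$. By differentiability in $h$, the
magnetization of every sample tends to $M$, just as the energies converge. For
$v=\sigma^1$ or $v=\mathbf e$, put $y=v-(v\cdot\tau^1)\tau^1$. Integration by
parts in $\tau^1$ on the sphere gives
\[
\E\,v\cdot\tau^1=\frac1N\E\,y\cdot\nabla H(\tau^1)+h\,\E\,y\cdot\mathbf e+o(1),
\]
since the gradient of $\ln W_2$ has norm at most $\nu N$. Gaussian integration
by parts, as in Proposition~\ref{prop:twins}, gives
\[
\frac1N\E\,y\cdot\nabla H(\tau^1)=\xi'(r)\,\E\,y\cdot(\sigma^1-\sigma^2)
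-\E\,\xi'(\tau^1\cdot\tau^2)\,y\cdot\tau^2+o(1).
\]
With $A=1+hM+\int(1-s)\xi'(s)\,d\mu(s)$, the two choices of $v$ yield
\[
Ar=\chi\xi'(r)+hM,\qquad AM=h .
\]
Since $M=h\chi$, we get $A=1/\chi$ and $r=\varphi(r)$.

\emph{Ising spins.} Write the sizes in our subsequence as $N+1$ and split off
the last spin $s=\pm1$:
\[
H=H^-(\sigma)+s\,z(\sigma)+y(\sigma,s).
\]
The three Gaussian processes are independent. Here $H^-$ is the $N$-spin
Hamiltonian with coefficients $c_p(1+1/N)^{(1-p)/2}$, the field $z$ has
covariance $\xi'(\sigma\cdot\tau)+O(1/N)$, and $y$ has variance $O(1/N)$.
Removing a spin, or changing the coefficients in this way, changes free
energies by $o(N)$ and does not affect which overlap matrices are homogeneous.
Therefore Eq.~\eqref{eq:twotrees} also holds for samples from the kernels
$K_1^-,K_2^-$ built from $H^-$. From now on we use these samples.

By symmetry between sites, $r$ is the limit of the mean product of the last
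spins of the two replicas. The last spins affect the weights $W_1,W_2$ only
through factors $e^{O(\nu)}$ and $\nu$-th powers of averages of
$e^{s(h+z)+y}$. By Jensen's inequality, these averages have bounded positive
and negative moments. The factors, and also $e^y$, thus tend to one in every
$L^k$. Summing over the last spins, we obtain
\begin{equation}\label{eq:cavity}
r=\lim\E\left[\frac{\sinh(h+z(\sigma^1))}{\int\cosh(h+z)\,dK_1^-}\;
\frac{\sinh(h+z(\tau^1))}{\int\cosh(h+z)\,dK_2^-(\cdot\,|\sigma^1)}\right].
\end{equation}
Replace the denominators by averages over $k$ samples. Since $\cosh\ge1$, the
error is $O(k^{-1/2})$ uniformly in $N$. The result is the mean of a continuous
function of finitely many overlaps. We may therefore evaluate
Eq.~\eqref{eq:cavity} on the limiting overlap arrays.

To identify these arrays, let $f$ be a continuous function of the overlaps
within $(\sigma^1,\ldots,\sigma^j)$ and within $(\tau^1,\ldots,\tau^k)$.
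Integrate $\E fH_p(\tau^1)/N$ by parts. The terms coming from $K_1^-$ cancel,
because all cross overlaps equal $r$. As $H_p(\tau^1)/N\to e_p$, the limit
satisfies
\[
k\,\E f\,(\tau^1\cdot\tau^{k+1})^p=\E f\int s^p\,d\mu(s)
+\sum_{l=2}^k\E f\,(\tau^1\cdot\tau^l)^p,\qquad p\in\I .
\]
These are the Ghirlanda--Guerra identities for the $\tau$-array, conditionally
on the $\sigma$-array. The $\sigma$-array satisfies them as well. A weakly
exchangeable positive semidefinite array obeying these identities has the law
of the Ruelle cascade with overlap distribution $\mu$
\cite[Chap.~2]{PanBook}. The two arrays are thus independent cascades.

By Eq.~\eqref{eq:twotrees}, the fields on them have the form $z_1+\tilde z_1$
and $z_2+\tilde z_2$. Here $(z_1,z_2)$ is as in Eq.~\eqref{eq:phii}, and the
$\tilde z_i$ are further independent fields with covariance
$\xi'(Q)-\xi'(q)$. The cascade average satisfies
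$\E\ln\langle\cosh(h+x+\tilde z_i)\rangle=\Phi(q,h+x)$ \cite{PanBook}.
Differentiating in $x$, we see that, given $z_1$ and $z_2$, the two factors in
Eq.~\eqref{eq:cavity} are independent with means $m(z_1)$ and $m(z_2)$. Hence
$r=\varphi(r)$.
\end{proof}

\section{Homogeneity at zero temperature}

At zero temperature, homogeneity concerns every family of nearly optimal
configurations. Let $\Sigma_N$ be a set of at most $e^{LN}$ unit vectors, and
let $\HH=U_N+H$ with an arbitrary nonrandom function $U_N$. We also allow
$\Sigma_N$ to be the unit sphere of $\R^N$, with $U_N=0$. A configuration is
\emph{$\delta$-optimal} if $\HH(\sigma)\ge\max\HH-\delta N$.

We assume that $c_p>0$ for all large $p$, and that $N^{-1}\E\max\HH$ satisfies
(D), with derivatives $e_p$. The following facts hold with probability tending
to one. First, comparison with $\max(\HH\pm tH_p)$ shows that $H_p/N$ is
uniformly close to $e_p$ on $\delta$-optimal configurations when $\delta$ is
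small. Second, there is a constant $L'$ such that the uniform measure $P_N$ on
$\Sigma_N$ satisfies
\begin{equation}\label{eq:ball}
P_N\{\tau:|\tau-\sigma|\le\eta,\ \HH(\tau)\ge\HH(\sigma)-\eta N\}\ge\eta^{L'N}
\end{equation}
for all $\sigma\in\Sigma_N$ and $\eta\le1/2$. For a finite set this is
immediate. On the sphere it holds because $H$ is $CN$-Lipschitz. In both cases
$\max|H_p|/N$ is bounded in $L^2$.

For the Gibbs measure of $\beta\HH$ it follows that
$\beta c_p\E\langle1-Q_{12}^p\rangle\to e_p$ as $N\to\infty$ and then
$\beta\to\infty$. For odd $p$ we have $1-r^p\ge(1-r)/2$, so the measures
$\beta(1-r)\Law(Q_{12})(dr)$ have bounded mass. Hence there is a finite measure
$\gamma$ on $[-1,1]$ with
\begin{equation}\label{eq:gamma}
e_p=c_p\int\frac{1-r^p}{1-r}\,d\gamma(r),\qquad p\in\I .
\end{equation}
For any such measure let $q=\inf\{s\in[0,1]:\gamma([-1,s])>0\}$, with $q=1$ if
$\gamma=0$.

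\begin{theorem}\label{thm:ground}
Under the assumptions of this section, for every $\epsilon>0$ there is
$\delta>0$ such that the following holds with probability at least
$1-e^{-\delta N}$ for large $N$. Every triple of $\delta$-optimal
configurations with $Q_{12}\ge\max(q,Q_{13},Q_{23})$ satisfies
$|Q_{13}-Q_{23}|<\epsilon$. If $q=0$, every triple of $\delta$-optimal
configurations satisfies
\[
Q_{12}>\min(Q_{13},Q_{23})-\epsilon .
\]
For the spherical model with $c_1=0$ and $c_p>0$ for all large $p$, condition
{\rm(D)} holds and $q=0$.
\end{theorem}

\begin{proof}
Call a matrix $Q$ optimal if, for every $\delta>0$, there is a
$\delta$-optimal family with overlaps within $\delta$ of $Q$, with probability
tending to one along a subsequence. Optimal matrices form a closed set. The
least value of $\max_a(\max\HH-\HH(\sigma^a))$ under an overlap constraint is
$C\sqrt N$-Lipschitz in the disorder. By concentration and compactness, a
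closed set without optimal matrices is realized by a $\delta$-optimal family
only with exponentially small probability, if $\delta$ is small.

We claim that an optimal matrix stays optimal after adding a twin of the
replica $n$ at some overlap not exceeding $t=\max(q,\max_{a<n}Q_{an})$. For
$t=1$ we simply repeat the replica. Otherwise fix $0<\epsilon<1-t$. For large
$\beta$ put
\[
\beta_a=2^a\beta^2\quad(a<n),\qquad\beta_n=\beta,\qquad\eta=\beta^{-2}.
\]
The small ratios $\beta_n/\beta_a$ take over the role of $\nu$. Draw two
independent families $(\sigma^a)$ and $(\tau^a)$ from the measure proportional
to
\[
\one\Big\{\max_{a,b}|\sigma^a\cdot\sigma^b-Q_{ab}|\le3\eta\Big\}\,
\exp\Big(\sum_a\beta_a\HH(\sigma^a)\Big)\,dP_N^{\otimes n}.
\]
Along a subsequence, by Eq.~\eqref{eq:ball}, its normalization is at least
$\eta^{nL'N}\exp\sum_a\beta_a(\max\HH-2\eta N)$ with probability tending to
one. The samples are therefore $O(\beta^{-1}\ln\beta)$-optimal with probability
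tending to one. Integration by parts gives
\begin{equation}\label{eq:ibp0}
\frac1N\E H_p(\sigma^a)=c_p\sum_{b\le n}\beta_b\,
\E\left[(\sigma^a\cdot\sigma^b)^p-(\sigma^a\cdot\tau^b)^p\right],
\end{equation}
and the left side tends to $e_p$ as $N\to\infty$ and then $\beta\to\infty$.

We first show that the replicas $a<n$ nearly coincide in the two families.
Multiply Eq.~\eqref{eq:ibp0} by $\beta_a$ and sum. With
$T_a=(\sigma^a)^{\otimes p}-(\tau^a)^{\otimes p}$, this gives
$\E|\sum_a\beta_aT_a|^2=O(\beta^2)$. Since $|\beta_nT_n|\le2\beta$,
\[
\E\Big|\sum_{a<n}2^aT_a\Big|^2=O(\beta^{-2}),\qquad p\in\I .
\]
If these sums vanish for all $p\in\I$, then
$\sum_{a<n}2^a\delta_{\sigma^a}=\sum_{a<n}2^a\delta_{\tau^a}$ by genericity.
Uniqueness of binary expansions then gives $\sigma^a=\tau^a$ for all $a<n$. By
compactness of the set of Gram matrices, finitely many $p$ suffice to detect a
distance $\epsilon$. Hence
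\begin{equation}\label{eq:frozen}
\Prob\Big(\max_{a<n}|\sigma^a-\tau^a|\ge\epsilon\Big)=O(\beta^{-2}).
\end{equation}

Next we show that the last replicas separate with a much larger probability.
Take a smooth $\pi_0$ with values in $[0,1]$, equal to $0$ on
$[-1,t+\epsilon/2]$ and to $1$ on $[t+\epsilon,1]$. Since $t\ge q$,
\[
J(\pi)=\int\frac{1-\pi(r)^2}{1-r}\,d\gamma(r)
\]
is positive at $\pi_0$. It is also positive at
$\pi_1(r)=\pi_0(r)(1+\theta(1-r))$ for small $\theta>0$. Choose $p_0\ge2$ such
that all $p\ge p_0$ are in $\I$. The algebra $\R+r^{p_0}\R[r]$ is $C^1$-dense
among functions with zero derivative at the origin, and $\pi_1$ is such a
function. We can thus approximate $\pi_1$ in $C^1$ by an element $\pi$ of this
algebra while keeping finitely many values fixed. We obtain
\[
\pi(Q_{an})=0\ \ (a<n),\qquad\pi(1)=1,\qquad
\pi\ge1\ \text{on }[t+\epsilon,1],\qquad J(\pi)>0 .
\]
Take the linear combination of Eqs.~\eqref{eq:ibp0}, with $a=n$, that replaces
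$r^p$ by $\pi(r)^2$. Its left side tends to $J(\pi)$ by Eq.~\eqref{eq:gamma}.
Each term $b<n$ is at most $O(\beta^2\eta^2)$. Therefore
\[
J(\pi)+o(1)\le\beta\,\Prob(\sigma^n\cdot\tau^n<t+\epsilon).
\]
For large $\beta$ this probability exceeds the one in Eq.~\eqref{eq:frozen} by
an amount independent of $N$. With probability bounded away from zero,
$\sigma^1,\ldots,\sigma^n,\tau^n$ are thus $\epsilon$-optimal, with
$\sigma^n\cdot\tau^n\le t+\epsilon$ and
$|\sigma^a\cdot\tau^n-Q_{an}|\le2\epsilon$ for $a<n$. The closed set of such
overlap matrices contains an optimal one. Letting $\epsilon\to0$ proves the
claim.

Step 3 of the proof of Theorem~\ref{thm:forest} now gives
Eq.~\eqref{eq:triangle}, with $q_1=q_2=q$, for optimal triples. This proves the
first assertion. If $q=0$, no optimal pair has a negative overlap. Otherwise we
could duplicate both replicas at overlaps at most zero. Both barycenters would
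then tend to zero by Eq.~\eqref{eq:bary}, although their scalar product stays
equal to $Q_{12}$. The second assertion follows.

For the spherical model we use the known ground-state energy \cite{Zero}. It is
the minimum of
\[
\frac12\left[\xi'(1)\chi-\int_0^1\xi''(s)\int_0^s\zeta(u)\,du\,ds
+\int_0^1\frac{ds}{\chi-\int_0^s\zeta}\right]
\]
over nonnegative nondecreasing functions $\zeta$ on $[0,1)$ and numbers
$\chi>\int_0^1\zeta$. At the minimizer, the function
\[
f(s)=\xi(s)-\int_0^s(s-u)\Big(\chi-\int_0^u\zeta\Big)^{-2}du
\]
satisfies $f'(1)=0$ and attains its maximum over $[0,1]$ at $1$ and on the
support of $d\zeta$, where $\zeta(0^-)=0$. The ground-state energy is convex in
$c_p$ and is touched from above by a smooth function, so it is differentiable.
Its derivative has the form \eqref{eq:gamma} with
$\gamma=(1-r)\,d\zeta+(\chi-\int_0^1\zeta)\delta_1$. If $q>0$, maximality of $f$
at $q$ gives Eq.~\eqref{eq:stab} for $\varphi=\chi^2\xi'$. Then
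Eq.~\eqref{eq:nofix} contradicts $\varphi(0)=0$.
\end{proof}

In summary, when a generic Gaussian mixture is present, thermodynamic
homogeneity permits only two kinds of degeneracy: coexistence of ordinary
phases, and a Parisi hierarchy within each phase. This follows from the fact
that a constraint without extensive cost is enforced by any positive number of
real replicas, however small. The details of the model enter only in fixing the
measures $\mu_a$, the available branching levels and the roots. The exponential
rates come from compactness and are not explicit.

\end{document}
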